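\documentclass[a4paper,12pt,reqno]{amsart}

\usepackage{amssymb,tikz}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\def\ci{\!\perp\!}
\def\ra{\rightarrow}
\def\la{\leftarrow}

\begin{document}

\title[]{Counting the Independence Models of UDAGs}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
UDAGs are known to represent more independence models than Lauritzen-Wermuth-Frydenberg chain graphs. We show that the gain is only a constant factor: As the number $n$ of nodes grows, the ratio between the two numbers of models converges exponentially fast to a finite constant greater than one. Moreover, a typical UDAG model needs semi-directed cycles only within an ancestral set of bounded size. We also show that sparse graphs behave very differently. If at most $dn$ edges are allowed, with $4 \leq d \leq n^{1/7}$, then the ratio is $(\Theta(d))^n$.
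\end{abstract}

\maketitle

\section{INTRODUCTION}

UDAGs are the graphs obtained by superimposing a directed acyclic graph (DAG) and an undirected graph (UG) on the same nodes \citep{Pena2017}. They include the Lauritzen-Wermuth-Frydenberg chain graphs (LWF CGs) and they are far more numerous: On $n$ labeled nodes, there are $2^{n^2+o(n^2)}$ UDAGs but only $2^{n^2/2+o(n^2)}$ LWF CGs. \citeauthor{Pena2017} gives a UDAG with 12 nodes whose independence model no LWF CG represents, and leaves open how large the gain in expressiveness is. We answer this question by counting models. Let $u_n$ and $\ell_n$ be the numbers of models represented by UDAGs and by LWF CGs. We prove that
\[
u_n \sim \mu \, n! \, 2^{\binom n2} \rho^{-n} \quad \text{and} \quad u_n/\ell_n \ra \kappa,
\]
where $\rho \approx 0.9477$, $\mu>0$ and $1<\kappa<\infty$. So the single example can be improved to a positive fraction of all the UDAG models, but not to almost all of them. The reason is that a semi-directed cycle that creates a new model also makes some of the edges entering it redundant. In a large dense graph, this loses exponentially more than it gains, unless the cycle has few ancestors. In a sparse graph the loss is negligible. We prove, with matching upper and lower bounds, that the ratio becomes $(\Theta(d))^n$ when at most $dn$ edges are allowed and $4 \leq d \leq n^{1/7}$.

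The closest earlier results concern graphs without semi-directed cycles. \citet{Robinson1973} counts DAGs, and \citet{Steinsky2003,Steinsky2004} counts LWF CGs both exactly and asymptotically. We borrow their inclusion-exclusion argument. It is exact for graphs but not for models, and part of our work is to bound its error. \citet{SchmidandSly2022} prove that the ratio of DAG models to DAGs has a positive limit, and \citet{Pena2007} studies the number of LWF CG models by simulation. As for graphs with cycles, \citet{Jahnetal.2025} give an exponential lower bound on the expected size of the equivalence class of a random directed cyclic graph. \citet{MeekandSadeghi2026} characterize the mixed graphs that are equivalent to a graph in which all non-adjacent nodes can be separated. Our Theorem \ref{the:lwf}, which we need as a tool, is a characterization of the same kind. We know of no published estimate of the number of UDAG models, whether sparse or not.

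We fix the terminology in Section \ref{sec:preliminaries}, and determine which UDAGs are equivalent to an LWF CG in Section \ref{sec:lwf}. We count all the models in Section \ref{sec:count} and the sparse ones in Section \ref{sec:sparse}. Section \ref{sec:discussion} states what remains open.

\section{PRELIMINARIES}\label{sec:preliminaries}

Graphs are labeled and, by default, their node set is a set $V$ of size $n$. We write $A$ for the singleton $\{A\}$. A UDAG $G$ has directed and undirected edges, no loops and no directed cycles. Two nodes may be joined by one edge of each type. We write $A \multimap B$ if $G$ has $A \ra B$ or $A - B$. The sets $pa(X)$ and $ch(X)$ consist of the tails of the directed edges into $X$ and the heads of the directed edges out of $X$, respectively. They may intersect $X$. The set $an(X)$ consists of $X$ and all $B$ such that $B \multimap \cdots \multimap A$ for some $A \in X$. A set $W$ is \emph{ancestral} if $an(W)=W$. The subgraph induced by $W$ is $G_W$. The \emph{skeleton} of $G$ is the UG with the same adjacencies. A \emph{clique} of a UG is a maximal complete set.

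A \emph{block} of $G$ is a connected component of the UG formed by its undirected edges. A \emph{component} of $G$ is a maximal set of nodes that are all ancestors of each other. Every component $C$ is a union of blocks. We call $C$ \emph{compound} if it has more than one block, and \emph{terminal} if $V \setminus C$ is ancestral. Its \emph{boundary} is $bd(C)=pa(C) \setminus C$. The LWF CGs are the UDAGs with no directed edge inside a component. The \emph{moral graph} $G^m$ is the UG that joins two distinct nodes if they are adjacent in $G$ or they both belong to $pa(T)$ for some block $T$.

Let $X$, $Y$ and $Z$ be disjoint sets. The separation $X \ci Y | Z$ holds in $G$ if $Z$ meets every path from $X$ to $Y$ in $(G_{an(X \cup Y \cup Z)})^m$. By \citet[Theorem 1]{Pena2017}, this happens if and only if $G$ has no $Z$-active route from $X$ to $Y$. Here, a route may repeat nodes and edges. Its sections are its maximal undirected subroutes, possibly single nodes, and a section is a collider if the route has an arrowhead at both of its ends. The route is \emph{$Z$-active} if the sections that meet $Z$ are exactly the colliders.

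The \emph{model} $I(G)$ is the set of separations that hold in $G$, and we call $G$ a \emph{representation} of it. Throughout, a model means the model of some UDAG, and an \emph{LWF model} means the model of some LWF CG. Two UDAGs are \emph{equivalent} if they have the same model. Two nodes are \emph{separable} if some set separates them. We use the following immediate consequences of the moralization criterion without further mention.
\begin{itemize}
\item If $W$ is ancestral, then $I(G_W)$ is the restriction of $I(G)$ to $W$.
\item If $W$ is ancestral and $A,B \in W$, then $A \ci B | W \setminus (A \cup B)$ if and only if $A$ and $B$ are non-adjacent in $(G_W)^m$. In particular, $I(G)$ determines $G^m$.
\item If $A$ and $B$ are separable, then $an(A \cup B) \setminus (A \cup B)$ separates them.
\end{itemize}

Finally, a sequence is \emph{exponentially small} if it is $O(\theta^n)$ for some $\theta<1$.

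\section{EQUIVALENCE TO AN LWF CG}\label{sec:lwf}

We first show that an ancestral subgraph matters only through its model.

\begin{lemma}\label{lem:sub}
Let $W$ be ancestral in a UDAG $G$. Replacing $G_W$ with an equivalent UDAG over $W$ gives a UDAG $H$ equivalent to $G$.
\end{lemma}

\begin{proof}
All the edges between $W$ and $V \setminus W$ are directed away from $W$, so $H$ has no directed cycle. Take a $Z$-active route in $G$, and a maximal subroute of it within $W$. The first and last sections of the subroute are non-colliders in the whole route. Hence the subroute is $(Z \cap W)$-active in $G_W$, and its end nodes are not in $Z$. If they coincide, replace the subroute with that single node. Otherwise, replace it with a $(Z \cap W)$-active route in $H_W$ with the same ends, which exists by equivalence. Doing so for every such subroute gives a $Z$-active route in $H$. The converse follows by symmetry.
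\end{proof}

We say that $G$ is a \emph{chain extension} of $G_W$ if $W$ is ancestral and $G_{V \setminus W}$ is an LWF CG. The case $W=\emptyset$ gives the LWF CGs.

\begin{lemma}\label{lem:adj}
Let $G$ be a chain extension of $G_W$. Two nodes that are not both in $W$ are separable if and only if they are non-adjacent.
\end{lemma}

\begin{proof}
Adjacent nodes are inseparable. Assume that $A \notin W$ and $B$ are non-adjacent and inseparable. Then they are parents of a block $T \subseteq an(A \cup B)$, so one of them is in the component of $T$. This component has therefore a directed edge inside. It is disjoint from $W$, because $W$ is ancestral and $A \notin W$. This contradicts that $G_{V \setminus W}$ is an LWF CG.
\end{proof}

The \emph{trace} of a component $C$ is the UG over $C \cup bd(C)$ that joins $A$ and $B$ if $A \multimap B$ with $B \in C$, or if they are distinct parents of a block of $C$. The ancestral sets $W$ are the unions of components that contain the boundaries of their components, and $(G_W)^m$ is the union of the traces of these components. Therefore, the components and their traces determine $I(G)$.

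To \emph{flatten} $C$, delete all the edges $A \multimap B$ with $B \in C$. Then insert the edges of the trace within $C$ as undirected edges, and those between $bd(C)$ and $C$ as edges directed into $C$. This preserves the components and their boundaries, and it turns $C$ into a single block with no directed edge inside. The only change in the traces is that $bd(C)$ becomes complete in the trace of $C$. In particular, flattening a component that is not compound preserves the model.

\begin{theorem}\label{the:lwf}
A UDAG $G$ is equivalent to some LWF CG if and only if $bd(C)$ is complete in $(G_{an(C)})^m$ for every component $C$.
\end{theorem}

\begin{proof}
If the condition holds, then flattening all the components gives an LWF CG with the same ancestral sets and the same moral graphs over them.

Conversely, let $W=an(C)$ and assume that $A,B \in bd(C)$ are non-adjacent in $(G_W)^m$. Let $\pi$ be a shortest path from $A$ to $B$ in $(G_W)^m$ with all its inner nodes in $C$. Two consecutive nodes of $\pi$ are inseparable, because their set of ancestors is $W$. Two non-consecutive nodes $P$ and $Q$ satisfy $P \ci Q | W \setminus (P \cup Q)$, because $\pi$ has no chord.

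Assume that an LWF CG $H$ is equivalent to $G$. By Lemma \ref{lem:adj}, $\pi$ is a path in $H$. It has no subpath $P \ra R - \cdots - R' \la Q$, even with $R=R'$, as this would be $(W \setminus (P \cup Q))$-active. So $\pi$ has no collider section, and it is $Z$-active in $H$ for $Z=W \setminus (C \cup A \cup B)$. However, $W \setminus C$ is ancestral in $G$, and $A$ and $B$ are non-adjacent in $(G_{W \setminus C})^m$. Hence $A \ci B | Z$ holds in $G$, a contradiction.
\end{proof}

\begin{figure}
\centering
\begin{tikzpicture}[inner sep=1mm]
\node at (-1.5,0) (A) {$V_1$};
\node at (3.5,0) (B) {$V_2$};
\node at (0,0) (C) {$V_3$};
\node at (2,0) (D) {$V_4$};
\node at (1,-1.2) (E) {$V_5$};
\path[->] (A) edge (C);
\path[->] (B) edge (D);
\path[->] (C) edge (D);
\path[->] (D) edge (E);
\path[-] (E) edge (C);
\end{tikzpicture}
\caption{A smallest UDAG whose model is not an LWF model.}\label{fig:five}
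\end{figure}

For instance, the condition fails for the component $\{V_3,V_4,V_5\}$ in Figure \ref{fig:five}, which imitates the feedback example of \citet{Spirtes1995}. No example has fewer nodes, since it needs two boundary nodes and a compound component, which has at least three nodes. The theorem also implies that a chain extension of $G_W$ has an LWF model if and only if $G_W$ has one.

\section{NUMBER OF MODELS}\label{sec:count}

Let $t_s$ be the number of strongly connected tournaments on $s$ labeled nodes, and let $\rho$ be the positive solution of
\[
\sum_{s \geq 1} \frac{t_s \, \rho^s}{s! \, 2^{\binom s2}} = 1.
\]
We only need that $0.94<\rho<0.95$, which follows from $t_s \leq 2^{\binom s2}$ and the first five values $1, 0, 2, 24, 544$. The \emph{core size} of a model is the least $|W|$ such that some representation $G$ of it is a chain extension of $G_W$. Thus, the LWF models are those of core size zero. This section proves the following theorem.

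\begin{theorem}\label{the:main}
There are constants $\mu>0$, $\kappa>1$ and $\theta<1$ such that
\[
u_n = (\mu+O(\theta^n)) \, n! \, 2^{\binom n2} \rho^{-n} \quad \text{and} \quad \frac{u_n}{\ell_n} = \kappa + O(\theta^n).
\]
Moreover, the fraction of the models over $n$ nodes that have core size at least $w$ is $O(0.95^w)$, uniformly in $n$.
\end{theorem}

Given a number $a_n$ of objects over $n$ nodes, we call
\[
\tilde a_n = \frac{a_n \, \rho^n}{n! \, 2^{\binom n2}}
\]
their \emph{weight}. Note that $\sum_s \tilde t_s=1$, and that $\binom nj 2^{j(n-j)} a_j a'_{n-j}$ objects have weight $\tilde a_j \tilde a'_{n-j}$.

We start by recalling how the number $c_n$ of LWF CGs is obtained \citep{Steinsky2003,Steinsky2004}. Let $\nu(F)$ be the number of connected components of a UG $F$. Summing over the UGs on $s \geq 1$ nodes, we have that
\begin{equation}\label{eq:sign}
\sum_F (-1)^{\nu(F)} = -t_s.
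\end{equation}
Indeed, let $g(x)$ be the formal series $\sum_{s \geq 0} 2^{\binom s2} x^s/s!$. The left side has exponential generating function $1/g(x)$ by the exponential formula. Moreover, $1/g(x)=1-\sum_{s \geq 1} t_s x^s/s!$, because a tournament is a sequence of strongly connected ones \citep{MoonandMoser1962}. Now count the pairs formed by an LWF CG and a set of its terminal components, with sign $-1$ if the set is odd. The total is zero for $n \geq 1$, so (\ref{eq:sign}) gives
\begin{equation}\label{eq:c}
\tilde c_n = \sum_{s=1}^n \tilde t_s \, \tilde c_{n-s}, \qquad \tilde c_0=1.
\end{equation}
Hence $\tilde c_n \leq 1$. Since $\tilde t_1>0$, the only zero of the entire function $1-\sum_s \tilde t_s z^s$ in the closed unit disc is a simple zero at $z=1$. Therefore, $\tilde c_n$ converges exponentially fast to a positive limit.

\subsection{UPPER BOUND}

A component of size $k$ in an LWF CG can have about $2^{\binom k2 + kj}$ traces if there are $j$ other nodes. The next lemma is the key to the theorem. It says that a compound component loses a constant factor for each of these $j$ nodes, and that its internal structure is worth little more than an ordering of its nodes.

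\begin{lemma}\label{lem:trace}
Fix $C \subseteq V$, and let $k=|C|$ and $j=n-k$. Over all the UDAGs in which $C$ is a compound component, the number of different traces of $C$ is at most
\[
k! \, 2^{\binom k2 + kj} \, (7/8)^j \, 2^{o(n)},
\]
where the term $o(n)$ does not depend on $k$.
\end{lemma}

\begin{proof}
We may assume that $n$ is large. A trace is determined by its edges, so there are at most $2^{\binom k2+kj+\binom j2}$ traces. This suffices if $j \leq \sqrt n$, since then $2^{\binom j2}(8/7)^j \leq k!$. Assume from now on that $j>\sqrt n$.

The \emph{profile} of $C$ consists of (i) its partition into blocks, (ii) the skeleton of $G_C$, (iii) the directions of the edges between different blocks, and (iv) the set of nodes that have a child in their own block. Item (iii) can be read from a linear order of $C$ that agrees with all the directed edges. So there are at most $(2k)^k \, k! \, 2^{\binom k2}$ profiles. The trace is determined by the profile and the $j$ sets $ch(A) \cap C$ with $A \notin C$.

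A \emph{hook} is a triple $(P,P',Q)$ of distinct nodes of $C$ such that $P$ and $P'$ are in the same block, $Q$ is in another block, and $P \ra Q$. There is at least one hook. To see this, note that every block of $C$ has a directed edge to another block of $C$. If all the blocks were singletons, then there would be a directed cycle.

Assume that $A \notin C$ has $P'$ and $Q$ as children. Adding the edge $A \ra P$ does not change the trace: $A$ is already a parent of the block of $P$, and $A$ and $P$ are already joined as parents of the block of $Q$. So we may assume that, for every hook, each set $ch(A) \cap C$ that contains $P'$ and $Q$ also contains $P$. This excludes one of the eight subsets of the hook. Consequently, a profile with $r$ disjoint hooks gives at most $2^{kj}(7/8)^{rj}$ traces.

Let $q=\lceil n^{2/3} \rceil$. The profiles with $q$ disjoint hooks stay within the bound of the lemma, because $(2k)^k (7/8)^{(q-1)j} \leq 1$. Since every profile has a hook, it only remains to show that there are at most $k! \, 2^{\binom k2+o(n)}$ other profiles.

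For such a profile, let $X$ be the union of a maximal family of disjoint hooks, so that $|X|<3q$. Let $Y$ be the set of nodes in $C \setminus X$ whose block has another node in $C \setminus X$. By maximality,
\begin{equation}\label{eq:Y}
\text{no node of $Y$ has a child in $C \setminus X$ outside its own block.}
\end{equation}
Let $Y_0$ be a largest intersection of $Y$ with a block. There are two cases.

\begin{itemize}
\item[(1.)] Assume that $|Y \setminus Y_0| \geq q$. Then at least $q^2/2$ pairs of nodes of $Y$ are in different blocks. These pairs are determined by $X$ and item (i), and they are non-adjacent by (\ref{eq:Y}). So the number of such profiles is at most
\[
2^k (2k)^k \, k! \, 2^{\binom k2 - q^2/2} \leq k! \, 2^{\binom k2}.
\]

\item[(2.)] Assume that $|Y \setminus Y_0| < q$. Consider a node of $C \setminus Y_0$ whose block is not a singleton. It is in $X$, or it is in $Y \setminus Y_0$, or it is the only node outside $X$ in a block that meets $X$. So there are fewer than $7q$ such nodes. Given $Y_0$, of size $y$ say, there are therefore at most $n^{O(q)} 2^y$ choices for $X$ and items (i) and (iv).

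For item (iii), take a linear order of $C$ that agrees with the directed edges. Record its restriction to $C \setminus Y_0$ and, for each node of $Y_0$, the number of nodes of $X$ that precede it. This determines item (iii), because every edge between $Y_0$ and a node of $C \setminus X$ in another block points into $Y_0$ by (\ref{eq:Y}). So the number of such profiles is at most
\[
n^{O(q)} \, 2^{\binom k2} \sum_y \binom ky (k-y)! \, (6q)^y \leq n^{O(q)} e^{6q} \, k! \, 2^{\binom k2},
\]
and $n^{O(q)} e^{6q} = 2^{o(n)}$. \qedhere
\end{itemize}
\end{proof}

The factor $k!$ in the lemma is harmless because $\rho<1$: There are exponentially more than $k! \, 2^{\binom k2}$ LWF CGs on $k$ nodes.

\begin{lemma}\label{lem:core}
The sequence $\tilde u_n$ is bounded. The models of core size at least $w$ have weight $O(0.95^w)$, uniformly in $n$.
\end{lemma}

\begin{proof}
Let $b_n$ be the number of models that have a representation with a compound terminal component $C$, and let $b_0=1$. By Lemma \ref{lem:sub}, such a model is determined by $C$, its trace, and a model over $V \setminus C$. Lemma \ref{lem:trace} and $7/8<\rho<0.95$ give
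\begin{equation}\label{eq:b}
\tilde b_n \leq 2^{o(n)} \sum_{j<n} \tilde u_j \, \rho^{n-j} (7/8)^j \leq \varepsilon_n \max_{j<n} \tilde u_j
\end{equation}
for $n \geq 1$, where $\varepsilon_n=O(0.95^n)$.

Consider a model of core size $w$, represented by a chain extension $G$ of $G_W$ with $|W|=w$. Every terminal component of $G_W$ is compound, since otherwise we could flatten it and drop it from $W$. By Lemma \ref{lem:sub}, there are thus at most $\binom nw 2^{w(n-w)} b_w c_{n-w}$ models of core size $w$. Their weight is at most $\tilde b_w \tilde c_{n-w} \leq \tilde b_w$.

It follows that $\tilde u_n \leq B_n$, where $B_n = \sum_{w \leq n} \tilde b_w$. Then (\ref{eq:b}) gives $B_n \leq (1+\varepsilon_n) B_{n-1}$, so $B_n$ is bounded. Using (\ref{eq:b}) again, we get $\tilde b_w=O(0.95^w)$. Both claims follow.
\end{proof}

\subsection{CONVERGENCE}

We now show that the numbers of models satisfy (\ref{eq:c}) up to a small error. The difficulty is that equivalent UDAGs may have different terminal components. To control this, call a node a \emph{hub} of a model over $n$ nodes if it is separable from at most $n/100$ nodes. Let $h_n$ be the number of models with a hub.

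\begin{lemma}\label{lem:hub}
The sequence $\tilde h_n$ is exponentially small.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:core}, it suffices to consider the models of chain extensions of $G_W$ with $w=|W| \leq n/100$. Let $r=n-w$. Such a model is determined by $W$, a model over $W$, an ordered partition of $V \setminus W$ into components, and the adjacencies of the pairs not contained in $W$. There are at most $r!/(\ln 2)^r$ ordered partitions, as follows by induction from $\sum_{s \geq 1} (\ln 2)^s/s!=1$.

By Lemma \ref{lem:adj}, a hub is adjacent to all but at most $n/100$ of the other nodes in $V \setminus W$. Since $\sum_{i \leq n/100} \binom ni \leq 2^{n/10}$, such a node exists for at most a fraction $n \, 2^{n/10} \, 2^{1-r}$ of the choices of adjacencies. So the weight of these models is at most
\[
\sum_{w \leq n/100} \tilde u_w \, 2n \, 2^{n/10} (2 \ln 2)^{-(n-w)}.
\]
This is exponentially small, because $\tilde u_w$ is bounded and $2 \ln 2>2^{0.4}$.
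\end{proof}

\begin{lemma}\label{lem:conv}
The sequences $\tilde u_n$ and $\tilde \ell_n$ converge exponentially fast.
\end{lemma}

\begin{proof}
Let $a$ stand for $u$ or $\ell$, and let $\delta_n = \tilde a_n - \sum_{s=1}^n \tilde t_s \tilde a_{n-s}$. By (\ref{eq:c}), we have that $\tilde a_n = \sum_{j=0}^n \delta_j \tilde c_{n-j}$. Since $\tilde c_n$ converges exponentially fast, it suffices to prove that $\delta_n$ is exponentially small.

We say that a UDAG $G$ \emph{exposes} a set $S$ if $V \setminus S$ is ancestral and $G_S$ is a UG. We say that $S$ is \emph{removable} for a model $I$ if some representation $G$ of $I$ exposes $S$. In that case, $I$ and $S$ determine the edges of $G$ that touch $S$, by Lemma \ref{lem:adj}. They also determine $J=I(G_{V \setminus S})$. Conversely, these edges and $J$ determine $I$, by Lemma \ref{lem:sub}. So the pairs $(I,S)$ with $S$ removable for $I$ are in bijection with the quadruples $(S,F,R,J)$, where $F$ is a UG over $S$, $R$ is a set of directed edges from $V \setminus S$ to $S$, and $J$ is a model over $V \setminus S$. By Theorem \ref{the:lwf}, $I$ is an LWF model if and only if $J$ is. Let
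\[
\chi(I) = \sum_{S \text{ removable for } I} (-1)^{\nu(F)}.
\]
By (\ref{eq:sign}),
\[
\delta_n = \frac{\rho^n}{n! \, 2^{\binom n2}} \sum_I \chi(I),
\]
where $I$ ranges over the models counted by $a_n$. Call $I$ \emph{tame} if, for every removable set $S$, the set $V \setminus S$ is ancestral in all the representations of $I$. Let $s_n=n/\sqrt{\ln n}$. We split the sum into three parts.

\begin{itemize}
\item[(1.)] Assume that $I$ is tame. Call a removable set an \emph{atom} if $\nu(F)=1$. For any removable set, the connected components of $F$ are atoms. Let $C$ and $D$ be intersecting atoms. In a representation that exposes $C$, the set $C$ is a component and $V \setminus D$ is ancestral, so $C \subseteq D$. By symmetry, $C=D$. So different atoms are disjoint.

Next, let a representation $G$ expose $S$, and let a representation $G'$ expose an atom $C$ disjoint from $S$. The set $V \setminus C$ is ancestral in both, so $G_{V \setminus C}$ and $G'_{V \setminus C}$ are equivalent. By Lemma \ref{lem:sub}, replacing the latter with the former in $G'$ gives a representation of $I$. It has no edge from $S$ to $C$ by tameness, so it exposes $S \cup C$.

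Therefore, the removable sets are exactly the unions of atoms, and $\chi(I)=0$ if $I$ has an atom. If it has none, then $\chi(I)=1$. In that case all the terminal components of its representations are compound, since flattening any other would expose an atom. So the tame models contribute at most $\tilde b_n = O(0.95^n)$.

\item[(2.)] Assume that $I$ is not tame and has a removable set of size greater than $s_n$. The quadruples with $|S|=s$ have weight $\tilde u_{n-s} \rho^s/s! = O(1/s!)$. Since $|\chi(I)| \leq 2^n$, these models contribute $O(2^n \sum_{s>s_n} 1/s!)$, which is exponentially small.

\item[(3.)] Assume that $I$ is not tame and all its removable sets have size at most $s_n$. Then $|\chi(I)| \leq \sum_{s \leq s_n} \binom ns = 2^{o(n)}$, so it suffices to show that these models have exponentially small weight.

There are representations $G$ and $H$ such that $G$ exposes a set $S$, and $H$ has an edge $A \multimap B$ with $A \in S$ and $B \notin S$. The nodes $A$ and $B$ are inseparable, so $G$ has $B \ra A$ by Lemma \ref{lem:adj}. No other parent $D$ of $A$ in $G$ is separable from $B$. Otherwise, $B$ and $D$ would be separated by their remaining ancestors in $H$. These include $A$, and this contradicts that $G$ has $B \ra A \la D$.

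Let $s=|S|$. Either $B$ is a hub of $J$, or $R$ has no edge into $A$ from a set of more than $(n-s)/100$ nodes that is determined by $J$ and $B$. So the weight of these models is at most
\[
\sum_{s \leq s_n} \frac{1}{s!} \left( \tilde h_{n-s} + n^2 \, 2^{-(n-s)/100} \, \tilde u_{n-s} \right),
\]
which is exponentially small by Lemmas \ref{lem:core} and \ref{lem:hub}. \qedhere
\end{itemize}
\end{proof}

\subsection{LOWER BOUND}

Since the convergence is exponentially fast, a subexponential lower bound is enough to show that the limits are positive and different.

\begin{lemma}\label{lem:lower}
Both $\tilde \ell_n$ and $\tilde u_n - \tilde \ell_n$ are at least $2^{-O(\log^2 n)}$ for large $n$.
\end{lemma}

\begin{proof}
Let $K=\lceil 10 \log_2 n \rceil$, and fix a set $W$ of $w=K+5$ nodes. Let $G_W$ consist of $K$ isolated nodes, called \emph{markers}, together with either five more isolated nodes or the UDAG in Figure \ref{fig:five}. By Theorem \ref{the:lwf}, all the chain extensions of $G_W$ have LWF models in the first case, and none does in the second.

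There are $2^{w(n-w)} c_{n-w}$ chain extensions. Keep those in which, for all distinct $A,B \notin W$, some marker is a parent of $A$ but not of $B$. This discards at most a fraction $n^2 (3/4)^K \leq 1/2$. So the extensions kept have weight at least
\[
\tfrac12 \, \tilde c_{n-w} \, \rho^w n^{-w} \, 2^{-\binom w2} = 2^{-O(\log^2 n)}.
\]

It remains to show that they have different models. By Lemma \ref{lem:adj}, the model determines the adjacencies, and hence the edges from $W$ to $V \setminus W$. Let $A,B \notin W$ be adjacent, and let $L$ be a marker that is a parent of $A$ but not of $B$. If $B \ra A$, then no set containing $A$ separates $L$ and $B$. If $A \multimap B$, then $an(L \cup B) \setminus (L \cup B)$ contains $A$, and it separates $L$ and $B$ by Lemma \ref{lem:adj}. So the model tells whether $B \ra A$ and, likewise, whether $A \ra B$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{the:main}]
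By Lemma \ref{lem:conv}, $\tilde u_n=\mu+O(\theta^n)$ and $\tilde \ell_n=\lambda+O(\theta^n)$ for some constants $\mu$, $\lambda$ and $\theta<1$. By Lemma \ref{lem:lower}, neither $\tilde \ell_n$ nor $\tilde u_n - \tilde \ell_n$ is exponentially small. Hence $0<\lambda<\mu$, and we take $\kappa=\mu/\lambda$. The claim about the core size follows from Lemma \ref{lem:core}, since $\inf_n \tilde u_n>0$.
\end{proof}

\section{NUMBER OF SPARSE MODELS}\label{sec:sparse}

Theorem \ref{the:main} is governed by dense graphs, whereas the graphs used in practice are usually sparse. Let $u_{n,m}$ and $\ell_{n,m}$ be the numbers of models represented by UDAGs and by LWF CGs with $n$ nodes and at most $m$ edges. Let $N=\binom n2$.

\begin{theorem}\label{the:sparse}
There is an absolute constant $\beta$ with the following property. If $m=dn$ is an integer, $d \geq 4$ and $d=O(n^{1/7})$, then for all large $n$,
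\[
(d/\beta)^n \leq \frac{\ell_{n,m}}{\binom Nm} \leq (\beta d)^n \quad \text{and} \quad (d^2/\beta)^n \leq \frac{u_{n,m}}{\binom Nm} \leq (\beta d^2)^n.
\]
In particular, $u_{n,m}/\ell_{n,m}=(\Theta(d))^n$.
\end{theorem}

The main step is to show that a suitable sparse UDAG can almost be recovered from its moral graph. Let $z=\lceil \log_2 d \rceil$ and $k=\lceil n/z \rceil$. The \emph{quotient} of a UDAG is the undirected multigraph that has a node for each block and an edge for each directed edge. A cycle of the quotient is \emph{short} if it has at most six edges. Loops and pairs of parallel edges count as short cycles. We call a UDAG \emph{good} if it has at most $m$ edges, it has $k$ blocks, the undirected edges of each block form a path, and its quotient has no short cycle.

\begin{lemma}\label{lem:good}
At most $2^{O(n)}$ good UDAGs have the same moral graph.
\end{lemma}

\begin{proof}
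Let $G$ be good. The absence of cycles with at most four edges in the quotient implies the following.
\begin{itemize}
\item[(a)] A node has no child in its own block, and at most one in any other.
\item[(b)] Two parents of a block are non-adjacent in $G$, and they are not both parents of a second block.
\end{itemize}

We claim that every triangle of $G^m$ consists of three parents of a block, or of a node and two of its parents. Each side of the triangle is due to an undirected edge, to a directed edge, or to two directed edges into the same block. The directed edges so used form a closed walk of length at most six in the quotient. It is not empty, because the undirected edges form no triangle. As there are no short cycles, each of its edges is used at least twice. An edge with tail $A$ can only be used by the two sides at $A$, and at most once by each. Hence it is used by both.

Let then $\{A,B,D\}$ be the triangle, where both sides at $A$ use an edge $A \ra A'$ into a block $T$. At most one of these sides is the edge $A \ra A'$ itself. If neither is, then $A,B,D \in pa(T)$. Otherwise, say $A'=D$. Then the side $A-B$ also uses an edge $B \ra B'$ with $B' \in T$, and so does the side $B-D$. Since $D \notin pa(T)$ by (a), we must have $B'=D$. This proves the claim.

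Call $A \cup pa(A)$ the \emph{family} with \emph{head} $A$, provided that $pa(A) \neq \emptyset$. By the claim and (b), an undirected edge of $G$ is in no triangle of $G^m$, and a complete set containing an edge $B \ra A$ is contained in the family of $A$. Moreover, a complete set with at least two nodes and no edge of $G$ is contained in $pa(T)$ for a single block $T$. Therefore, the cliques of $G^m$ with at least two nodes are of three kinds: All the undirected edges, all the families, and some of the sets $pa(T)$. There are at most $3n$ such cliques, so their kinds can be specified in at most $3^{3n}$ ways. To recover $G$, it remains to specify the head of each family.

There are at most $2^n$ choices for the families of size two. Consider a larger family, with head $A$ in a block $T$. By (b), no set $pa(T')$ with $T' \neq T$ shares two nodes with it. If $pa(A) \neq pa(T)$, then $pa(T)$ is in no family by (a) and (b), so it is a clique. Then $A$ is the only node of the family outside this clique, and there is nothing to specify. If $pa(A)=pa(T)$, then no clique of the third kind shares two nodes with the family, so this case can be recognized. By (a), it occurs at most once per block. By the inequality of arithmetic and geometric means, the heads of these families can be chosen in at most $(1+m/k)^k \leq (1+zd)^k = 2^{O(n)}$ ways.
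\end{proof}

\begin{proof}[Proof of Theorem \ref{the:sparse}]
We start with the upper bounds. There are at most $(m+1)\binom Nm$ skeletons. Fix one, with degrees $d_A$. As is well known for DAGs, an LWF CG $G$ with this skeleton is determined by the numbers $|pa(A)|-|ch(A)|$. Indeed, let $f(A)$ be the position of the component of $A$ in a topological order of $G$. For any LWF CG $H$ with the same skeleton,
\[
\sum_A f(A) \big( |pa_H(A)|-|ch_H(A)| \big) = \sum_{A \ra B \text{ in } H} \big( f(B)-f(A) \big).
\]
This is at most the sum of $|f(B)-f(A)|$ over the edges of the skeleton, with equality if and only if $H$ has all the directed edges of $G$. So if $G$ and $H$ have the same numbers, then each has all the directed edges of the other. Hence at most $\prod_A (2d_A+1) \leq (4d+1)^n$ LWF CGs have the given skeleton.

The model of a UDAG with this skeleton is determined by its blocks, an acyclic orientation of the skeleton that agrees with its directed edges, and the set of nodes with a child in their own block. The blocks can be specified by a rooted spanning forest, in at most $\prod_A (d_A+1) \leq (2d+1)^n$ ways. So there are at most $(2d+1)^n (4d+1)^n \, 2^n$ such models. This proves both upper bounds.

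For the lower bounds, note that if $0 \leq i \leq 5n$ and $0 \leq j \leq 2n$, then
\begin{equation}\label{eq:binom}
\frac{\binom{N-i}{m-j}}{\binom Nm} \geq \Big( 1-\frac{5n}{N-m} \Big)^m \Big( \frac{m-2n}{N} \Big)^j \geq 2^{-O(d)} (d/n)^j.
\end{equation}

Fix two nodes $V_1$ and $V_2$, and order the rest arbitrarily as $V_3, \ldots, V_n$. Consider the DAGs with $m$ edges that agree with this order, contain $V_1 \ra V_3$ and $V_2 \ra V_3 \ra \cdots \ra V_n$, and contain neither $V_1 \ra V_2$ nor any $V_i \ra V_{i+2}$ with $i \geq 2$. Equivalent DAGs have the same skeleton and the same induced subgraphs $A \ra B \la D$ \citep{VermaandPearl1990}. So a DAG equivalent to one of ours contains $V_1 \ra V_3 \la V_2$, then each edge of the path in turn, and then all the other edges by acyclicity. The path also determines the order. Therefore, by (\ref{eq:binom}),
\[
\ell_{n,m} \geq (n-2)! \binom{N-2n+3}{m-n+1} \geq \binom Nm d^n \, 2^{-O(n)}.
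\]

Finally, we construct many good UDAGs by deleting the short cycles of a random one, as in \citet{Erdos1959}. Choose two independent uniform orders of $V$. Cut the first into $k$ consecutive segments of $z$ nodes, the last possibly shorter, and make each segment an undirected path. Make the second order a directed path. Then add $m-2n+k$ further directed edges that agree with the second order, chosen uniformly. The result is a UDAG with fewer than $m$ edges. Each UDAG arises from at most $k! \, 2^k$ of the equally likely outcomes. By (\ref{eq:binom}) and $d^k = 2^{O(n)}$,
\begin{equation}\label{eq:outcomes}
\frac{n!^2}{k! \, 2^k} \binom{N-n+1}{m-2n+k} \geq \binom Nm d^{2n-k} \, 2^{-O(n)} \geq \binom Nm d^{2n} \, 2^{-O(n)}.
\end{equation}

Condition on the first order. Any $i \leq 6$ given distinct pairs of nodes are all consecutive in the second order with probability at most $2^i (n-i)!/n!$. Hence any $r \leq 6$ given distinct pairs are all joined by directed edges with probability $O((d/n)^r)$. A possible cycle of length $r$ in the quotient is specified by $r$ blocks and two nodes, possibly equal, in each. This gives at most $(kz^2)^r$ possibilities. So the expected number of short cycles is $O((zd)^6)=o(n^{7/8})$, and at least half of the outcomes have at most $n^{7/8}$ short cycles.

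For these outcomes, delete one directed edge from each short cycle. This gives a good UDAG, and each good UDAG is obtained from at most $(n^2+1)^{n^{7/8}}=2^{o(n)}$ graphs. By (\ref{eq:outcomes}), there are at least $\binom Nm d^{2n} \, 2^{-O(n)}$ good UDAGs. The model determines the moral graph, so Lemma \ref{lem:good} gives the lower bound on $u_{n,m}$.
\end{proof}

A sparse UDAG may be equivalent to a denser LWF CG, so the theorem partly measures succinctness. However, its lower bound on $u_{n,m}$ remains true, with a larger $\beta$, if we count only the models that no LWF CG of any density represents. To see this, apply the theorem with $n-5$ nodes and $m-5$ edges, add a disjoint copy of Figure \ref{fig:five}, and use Theorem \ref{the:lwf} and (\ref{eq:binom}).

\section{DISCUSSION}\label{sec:discussion}

We have determined how far the strict inclusion of the LWF models in the UDAG models can be strengthened by counting. Without a bound on the number of edges, the gain is a constant factor $\kappa>1$. The semi-directed cycles of all but a fraction $\varepsilon$ of the models can be confined to an ancestral set of $O(\log(1/\varepsilon))$ nodes. With a budget of $dn$ edges, on the other hand, UDAGs square the number of models per skeleton, from $d^n$ to $d^{2n}$ up to factors $2^{O(n)}$.

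Two questions remain open. First, we have not computed $\kappa$. The proof of Lemma \ref{lem:conv} expresses it as a quotient of two exponentially convergent series, but we have not made the error terms explicit enough to certify a numerical value. Second, we do not know at which density the superexponential gain of Theorem \ref{the:sparse} gives way to the constant gain of Theorem \ref{the:main}. The exponent $1/7$ comes from deleting all the short cycles, and we do not expect it to be optimal.

\end{document}
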